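# How many level crossings can a transverse field induce?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the quantum random subcubes model the ground state moves from cluster to cluster as the transverse field varies. With hard constraints and separated clusters it does so at most $N$ times for $N$ spins. We construct local problem Hamiltonians with many more crossings. An Ising model on a planar graph of maximum degree three, with five fixed values of the couplings, passes through $2^{c\sqrt N}$ almost orthogonal ground states in a fixed interval of fields. If penalties of order $N$ and exponentially small $k$-spin couplings are allowed, with $k=k(\varepsilon)$, the number reaches $2^{(1-\varepsilon)N}$ and the states lie at extensive Hamming distance from one another. This last exponent is optimal.

---

Quantum annealing looks for the minimum of a classical cost function $H_P$ by following the ground state $\psi_\Gamma$ of
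$$H=H_P-\Gamma\sum_{s=1}^N X_s$$
while the field $\Gamma$ is lowered. Here $X,Y,Z$ are Pauli matrices and $H_P$ is diagonal in the $Z$ basis, so $\psi_\Gamma$ is unique and has positive amplitudes for $\Gamma>0$. The best known obstacle to the method is an avoided level crossing, at which $\psi_\Gamma$ moves to a distant part of configuration space [1].

Foini, Semerjian and Zamponi [2] showed that such crossings need not be isolated. In their random subcubes model, crossings between clusters fill a whole range of $\Gamma$ as $N\to\infty$. They expected an exponentially small gap throughout that range, and proposed extending the analysis to more realistic cost functions, theirs being nonlocal. For hard constraints and separated clusters, their cluster energies are straight lines in $\Gamma$ with integer slopes in $[-N,0]$. The ground state therefore changes cluster at most $N$ times. The same picture was later proposed for graph coloring [3], and Knysh [4] found of order $\ln N$ crossings in a Gaussian Hopfield model.

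Longer sequences of crossings are known in other settings. Classical parametric problems with exponentially large weights can have exponentially many breakpoints [5]. The length of a ground state path can be bounded in terms of the gap [6], and Han and Choi [7] attain bounds of this kind with specially built matrices. Bausch, Cubitt and Watson [8] construct ground states that extract the digits of a parameter, which enters as the phase of a gate in an encoded quantum computation. We know of no earlier superpolynomial example with a local classical cost function and a uniform transverse field.

In this paper we give two such examples. Call two states *$(\eta,d)$-separated* if their overlap is at most $\eta$ and they have weight at least $1-\eta$ on two respective sets of configurations at Hamming distance at least $d$.

**Theorem 1.** *There are $c>0$ and five rational numbers with the following property. For infinitely many $N$ there is an Ising Hamiltonian $H_P=-\sum J_{ss'}Z_sZ_{s'}$, on a planar graph of maximum degree three and with couplings among these five numbers, such that $\psi_\Gamma$ and $\psi_{\Gamma'}$ are $(2^{-c\sqrt N},\,c\sqrt N/\ln N)$-separated for all $\Gamma,\Gamma'\in[1,2]$ with $|\Gamma-\Gamma'|\ge 2^{-c\sqrt N}$.*

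**Theorem 2.** *For every $\varepsilon\in(0,1)$ there are $k,V,c>0$ with the following property. For infinitely many $N$ there is a Hamiltonian*
$$H_P=NV\,\#\{\text{violated parity checks}\}-Z_0+2^{-14N}W,$$
*with $W$ diagonal, $\|W\|=O(N)$, and every term acting on at most $k$ spins, such that $\psi_\Gamma$ and $\psi_{\Gamma'}$ are $(2^{-N},cN)$-separated for all $\Gamma,\Gamma'\in[1,2]$ with $|\Gamma-\Gamma'|\ge2^{-(1-\varepsilon)N}$. Conversely, no $H_P$ has more than $2^{N+1}$ ground states with pairwise overlaps at most $2^{-N}$.*

Theorem 1 takes most of the work. After multiplying $H$ by a constant its couplings are bounded integers, so quantum fluctuations must generate all the small energy scales. They do so in such a way that the ground state writes down the first $\Theta(\sqrt N)$ digits of $\Gamma$ in a base close to $4/3$. A base smaller than two tolerates imprecise decisions, an idea we take from analog-to-digital conversion [9].

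***Model.—*** We fix a small rational $\lambda>0$, take $n$ large, and set
$$\theta=3/4,\qquad \ell=10n,\qquad L=50n .$$
Until Theorem 1 is proved, $C$ and $O(\cdot)$ refer to constants independent of $\lambda$, $n$ and $\Gamma\in[1,2]$. The graph is a comb with teeth $j=0,\dots,n$, made of three kinds of parts.

*i)* The spine is a row of triangles $T_j=\{u_j,v_j,p_j\}$. The bonds $u_jv_j$ and $u_jp_j$ have coupling $\lambda$, and $p_jv_j$ has coupling $-\lambda$. A bond $v_ju_{j+1}$ of coupling $\lambda$ joins consecutive triangles.

*ii)* *Memory* $j$ is an open chain of $L$ spins with couplings $1/\lambda$.

*iii)* *Wire* $j$ is a path from the last spin of memory $j$ to $p_j$. For $j\ge1$ its couplings, read from the memory, are $\lambda$ repeated $\ell+2$ times, followed by the pair $(\lambda,\theta\lambda)$ repeated $j$ times. For $j=0$ they are $\lambda$ repeated $\ell$ times, followed by one $\lambda^2$.

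Thus $N=\Theta(n^2)$. Each memory will store one bit, and the wires will make these bits interact very weakly.

***Spectrum of a memory.—*** A memory has Hamiltonian $h=-\lambda^{-1}\sum_{a<L}Z_aZ_{a+1}-\Gamma\sum_aX_a$, and it is coupled to the rest of the system only through $Z_L$. The Majorana operators $\gamma_a=X_1\cdots X_{a-1}Z_a$ and $\gamma'_a=X_1\cdots X_{a-1}Y_a$ satisfy
$$[h,\gamma_a]=2i(\Gamma\gamma'_a-\lambda^{-1}\gamma'_{a-1}),\qquad [h,\gamma'_a]=2i(\lambda^{-1}\gamma_{a+1}-\Gamma\gamma_a),\tag{1}$$
with $\gamma_0'=\gamma_{L+1}=0$. All of them except $\gamma'_L$ commute with $Z_L$. We use the edge zero mode [10],
$$\Psi=\mathcal N\sum_{a=1}^L(\lambda\Gamma)^{a-1}\gamma_a ,$$
where $\mathcal N\in[1/2,1]$ is chosen so that $\Psi^2=1$. By (1) its commutator with $h$ telescopes, and $\|[h,\Psi]\|\le4(2\lambda)^{L-1}$.

Replace each $h$ by $\tilde h=(h+\Psi h\Psi)/2$. The resulting Hamiltonian $\tilde H$ commutes with the zero mode $\Psi_j$ of every memory, and
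$$\|H-\tilde H\|\le\lambda^{39n}.\tag{2}$$
We call the joint eigenspace $\{\Psi_j=x_j\text{ for all }j\}$ the *cluster* with label $x\in\{\pm1\}^{n+1}$. Its lowest energy is denoted by $E_x$.

The eigenvalues of $h$ are $\sum_a\pm s_a$, where the $s_a$ are the singular values of the bidiagonal matrix with entries $\Gamma$ and $-1/\lambda$. By comparison with $\Gamma=0$, one $s_a$ is at most $2$ and the others are at least $1/\lambda-2$. The flip $\prod_aX_a$ commutes with $\tilde h$ and reverses both $\Psi$ and $Z_L$. Hence the two sectors $\Psi=\pm1$ of $\tilde h$ have the same spectrum, with a unique ground state and a gap at least $1$.

Let $m$ be the ground state expectation of $Z_L$ in the sector $\Psi=1$. The mirror image $\Psi'$ of $\Psi$ is a unitary that commutes with $\Psi$, and it commutes with $\tilde h$ up to an exponentially small error. Because of the gap, its ground state expectation is close to $\pm1$. Since $\Psi'=Z_L+O(\lambda)$, we have $|m|\ge1/2$.

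***Cluster energies.—*** Inside a cluster we regard each memory as a single site. More generally, consider
$$H_0-\sum_{e=ss'}J_eO_sO_{s'},\qquad H_0=\sum_sh_s,\tag{3}$$
on any graph of maximum degree three, with sites of three types:

- a *memory* is the sector $\Psi=1$, with $h_s$ equal to $\tilde h$ minus its lowest eigenvalue, and $O_s=Z_L$;
- a *spin* has $h_s=z(1-X)$ and $O_s=Z$;
- a *pin* is one-dimensional, with $h_s=0$ and $O_s=1$.

Up to a constant, $E_x$ is the ground energy of (3) on the comb, with $z=\Gamma$ and the first coupling of wire $j$ multiplied by $x_j$. We let $z$ range over the complex disc $|z-3/2|<1$. The next lemma is a version of the Kirkwood–Thomas expansion [11]. We include the proof because the memories have growing dimension.

**Lemma 1.** *There are an absolute constant $A$ and a power series $F(J)=\sum_kw_k\prod_eJ_e^{k_e}$, with $w_k$ analytic in $z$ and $|w_k|\le A^{|k|}$, where $|k|=\sum_ek_e$. For real $z$ and real $|J_e|\le1/(2A)$, the operator (3) has a unique ground state, with energy $-F(J)$ and gap at least $1/2$.*

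*Proof.* Let $\Omega$ be the product of the site ground states. Let $P_M$ project on the states excited exactly on the nonempty set $M$, so that $\|H_0^{-1}P_M\|\le1/|M|$. For a vector $t_M$ in the range of $P_M$, let $\hat t_M$ be the operator on the sites of $M$ that sends their ground state to $t_M$ and annihilates its orthogonal complement. These operators commute, and the product of two overlapping ones is zero. Put $T=\sum_M\hat t_M$ and $\|T\|_*=\max_s\sum_{M\ni s}\|t_M\|$.

The vector $e^T\Omega$ is an eigenvector of (3) exactly when $T=\Phi(T)$, where
$$\Phi(T)_M=H_0^{-1}P_M\sum_{e=ss'}J_e\,e^{-T}O_sO_{s'}e^{T}\Omega .$$
In the term $e$, only sets that meet $e$ contribute, and at most two come from each exponential. A product involving sets $M_1,\dots,M_q$, with $q\le4$, contributes only to those $M$ that agree with $\bigcup_aM_a$ outside $e$. There are at most four such $M$, and each has $|M|\ge|M_a|/3$.

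A given site of $M$ either lies in $e$, which leaves three choices of $e$, or lies in some $M_a$, which leaves at most $3|M_a|$ choices. The factor $1/|M|$ compensates for the latter. Hence $\|\Phi(T)\|_*\le C\max_e|J_e|$ for $\|T\|_*\le1$.

By Cauchy's estimate there is an absolute $\rho>0$ such that, for complex $|J_e|\le\rho$, the map $\Phi$ preserves the ball $\|T\|_*\le1/2$ and has $\|D\Phi\|_*\le1/4$ there. Its fixed point is analytic in $(J,z)$. It gives an eigenvalue $-F$, with $|F|$ at most $C$ times the number of bonds. Cauchy's estimate on the subgraph $\{e:k_e>0\}$ now bounds $w_k$.

Finally, conjugate (3) by $e^T$ and add $F-\omega$. The result is block triangular with respect to $\Omega$ and $\Omega^\perp$, with diagonal blocks $-\omega$ and $H_0(1-D\Phi-\omega H_0^{-1})$. The second block is invertible for $|\omega|\le1/2$. Thus $-F$ is simple and isolated by $1/2$. For real parameters it is the lowest eigenvalue, by continuity from $J=0$. ∎

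The coefficients have three properties. It suffices to check them for real $z$.

(a) $w_k=0$ unless the bonds with $k_e>0$ are connected, because energies of disconnected systems add.

(b) $w_k=0$ unless $\sum_{e\ni s}k_e$ is even at every spin $s$. This follows by conjugating with $X_s$.

(c) If $e=ss'$ is a bridge and $k_e=1$, then $w_k=w_{k'}w_{k''}$. Here $k'$ and $k''$ are the restrictions of $k$ to the two sides, each with a copy of $e$ ending on a pin. Indeed $\partial F/\partial J_e=\langle O_s\rangle\langle O_{s'}\rangle$ at $J_e=0$, and each factor is a derivative with respect to a bond ending on a pin.

At most $C^d$ connected multi-indices with $|k|=d$ contain a given bond. Call a memory *odd* if its bond has odd multiplicity. By (b), the number of odd memories is even, and every bond in the wire of an odd memory has odd multiplicity. Terms with four or more odd memories therefore have $|k|\ge4\ell$, and they sum to $O(N(C\lambda)^{4\ell})$. We obtain
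$$E_x=\text{const}+\sum_{0\le i<j\le n}G_{ij}x_ix_j+O(\lambda^{39n}),\tag{4}$$
where $-G_{ij}$ is the sum of the terms of $F$ whose odd memories are exactly $i$ and $j$.

***Effective couplings.—*** We need $G_{ij}$ to factorize, with an accuracy that improves exponentially with $j-i$. Write $c_j=G_{0j}$.

**Lemma 2.** *All $G_{ij}$ are positive. There are numbers*
$$b_i=\Gamma^{-1}\theta^i\,e^{\delta_0+\dots+\delta_{i-1}},\qquad 1\le i\le n,$$
*such that*

*i) $G_{ij}=b_ic_j\,[1+O((C\lambda)^{j-i})]$ for $1\le i<j\le n$;*

*ii) $c_{j+1}\le C\lambda^4c_j$ and $b_jc_j\ge\lambda^{25n}$;*

*iii) $\delta_i=f_i(\Gamma)+O(\lambda^n)$, where $f_i$ is smooth and $|f_i|,|f_i'|\le C\lambda$ on $[1,2]$.*

*Proof.* We keep the memories fixed and treat $z$, and the $\lambda$ in all other couplings, as complex variables, with $|\lambda|$ at most a small absolute constant $\lambda_0$.

The route $P_{ij}$ from memory $i$ to memory $j$ is a sequence of *nodes* joined by bridges. A node is a memory, a wire spin or a whole triangle. In a term of $G_{ij}$ all these bridges have odd multiplicity. We cut those of multiplicity one, which partitions the route into intervals, and apply (c):
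$$-G_{ij}=\prod_{\text{bridges }e\text{ of }P_{ij}}J_e\ \sum_{\text{partitions}}\ \prod_Ig(I).$$
To define $g(I)$, take the nodes of $I$ with the branches hanging from them, and attach a pin of coupling $1$ at each cut. Sum the terms of $F$ whose multiplicity is one on the pin bonds, odd and at least three on the bridges between nodes of $I$, and even at the hanging memories. Then divide once by the coupling of each bridge between nodes of $I$.

A single memory has $g=m$. A single spin has $g=1/z$, the coefficient of $JJ'$ in $\sqrt{z^2+(J+J')^2}$. A single triangle has $g=\pm\lambda z^{-2}(1+O(\lambda))$, with the minus sign only for $T_i$. If $I$ contains $\tau$ triangles, each term of $g(I)$ retains at least $2(|I|-1)+\tau$ couplings. Lemma 1 and the count of connected multi-indices give
$$|g(I)|\le C^{|I|}|\lambda|^{2(|I|-1)+\tau}.$$

Let $\zeta(I)$ be $g(I)$ divided by the leading values $m$, $1/z$, $\pm\lambda/z^2$ of its nodes. Then $\zeta=1+O(\lambda)$ for single nodes, and $|\zeta(I)|\le(C|\lambda|)^{|I|}$ otherwise. Multiplying out the leading values gives
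$$G_{ij}=m^2\,z^{1+\mathbf 1_{i=0}}\,\theta^{i+j}(\lambda/z)^{2\ell+4j+5}\;\Xi_{ij},\qquad \Xi_{ij}=\sum_{\text{partitions}}\prod_I\zeta(I).\tag{5}$$

After the single-node weights are factored out, $\Xi_{ij}$ is the partition function of a gas of disjoint intervals with weights at most $(C|\lambda|)^{|I|}$. For small $\lambda_0$, the Kotecký–Preiss theorem [12] expands its logarithm in overlapping families of intervals, with a bound exponential in their total length. Collecting the families with union $I$ gives
$$\ln\Xi_{ij}=\sum_{I\subset P_{ij}}\varphi(I),\qquad|\varphi(I)|\le(C|\lambda|)^{|I|},\tag{6}$$
where $\varphi(I)$ is an analytic function of the weights of the subintervals of $I$ alone. In particular $G_{ij}>0$ at the physical parameters.

For $j\ge i+2$ put $\delta_{ij}=\ln(\Xi_{i+1,j}/\Xi_{ij})$. The route $P_{i+1,j}$ begins with a copy of memory $i$ and the spins of wire $i$. From $T_{i+2}$ onwards it coincides with $P_{ij}$. Intervals inside these common parts cancel in (6). Every remaining interval contains one of at most four exceptional nodes on its route, so $\delta_{ij}=O(\lambda)$.

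The remaining intervals that do not reach $T_j$ contribute equally to $\delta_{ij}$ and to $\delta_{in}$. The others contain $T_{i+1},\dots,T_j$. Therefore
$$|\delta_{ij}-\delta_{in}|\le(C|\lambda|)^{j-i}.$$
Set $\delta_i=\delta_{in}$ for $i\le n-2$, and $\delta_{n-1}=0$. At $z=\Gamma$, Eq. (5) gives $G_{ij}/c_j=\Gamma^{-1}\theta^i\exp\sum_{a<i}\delta_{aj}$, which proves *i)*.

The same comparison at the other end of the route gives $\ln(\Xi_{0,j+1}/\Xi_{0j})=O(\lambda)$, while (6) gives $\ln\Xi_{0j}=O(\lambda n)$. With (5) and $2\ell+4j+5\le24n+5$, this proves *ii)*.

For *iii)*, write $\delta_i(z,\lambda;\Gamma)$, where the last argument is the field on the memories. Its Taylor coefficients in $\lambda$ of order less than $\ell$ do not depend on the memories. Indeed, an interval containing both an exceptional node and a memory has more than $\ell$ nodes. In any other interval, a term that reaches a memory covers an entire hanging wire. The Schwarz lemma gives
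$$|\delta_i(z,\lambda;\Gamma)-\delta_i(z,\lambda;1)|\le C(\lambda/\lambda_0)^\ell=O(\lambda^n).$$
Take $f_i(z)=\delta_i(z,\lambda;1)$. It is analytic and $O(\lambda)$ on $|z-3/2|<1$, so its derivative is $O(\lambda)$ on $[1,2]$. ∎

***Level crossings.—*** Call a label $x$ *good at $\Gamma$* if $E_x\le\min_yE_y+\lambda^{26n}$. We show that a good label determines $\Gamma$ to exponential accuracy. Since $E_x=E_{-x}$, we may assume $x_0=-1$. Define the remainders
$$r_j=-1+\sum_{1\le i<j}b_ix_i .$$
By Lemma 2 we have $2/3\le b_{j+1}/b_j\le4/5$, and the effective field on bit $j\geq1$ is
$$\sum_{i<j}G_{ij}x_i+\sum_{l>j}G_{jl}x_l=c_j\,[\,r_j+O(\lambda b_j)\,].$$
Flipping $x_j$ cannot lower the energy by more than $\lambda^{26n}$. By (4) and $b_jc_j\ge\lambda^{25n}$, it follows that
$$x_jr_j\le C\lambda b_j\le b_j .$$
Each bit thus opposes the current remainder, unless that remainder is already small.

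We claim that $|r_j|\le3b_j$ for all $j$. This holds for $j=1$, since $3b_1\ge\frac98e^{-C\lambda}\ge1$. Suppose it holds for $j$, and recall that $r_{j+1}=r_j+b_jx_j$. Either $x_jr_j<0$ or $|r_j|\le b_j$. In both cases $|r_{j+1}|\le2b_j\le3b_{j+1}$, as claimed.

Multiply the bound for $j=n$ by $\Gamma$ and use Lemma 2 *iii)*. We get $|\chi_x(\Gamma)|\le4(4/5)^n$, where
$$\chi_x(\Gamma)=\Gamma-\sum_{i=1}^{n-1}x_i\,\theta^i\,e^{f_0(\Gamma)+\dots+f_{i-1}(\Gamma)} .$$
On $[1,2]$ we have $\chi_x'\ge1-C\lambda\sum_ii(4/5)^i\ge1/2$. Consequently,
$$\text{no label is good at both }\Gamma\text{ and }\Gamma'\text{ if }|\Gamma-\Gamma'|>16\,(4/5)^n.\tag{7}$$
The $E_x$ are continuous in $\Gamma$. Every longer interval therefore contains an exact ground state crossing of $\tilde H$ between labels that are not related by the global flip. By (2), the corresponding levels of $H$ are split by at most $2\lambda^{39n}$.

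***Distance between ground states.—*** The zero modes depend on $\Gamma$, so (7) does not yet bound the overlap. Let $\phi$ be the ground state of a cluster $x$ that is good at $\Gamma$. Let $\phi'$ be that of a cluster $x'\ne x$ that is good at $\Gamma'$. We first prove
$$S:=\langle\phi'|\phi\rangle=O(\lambda^{26n}).\tag{8}$$

Lower the level $\phi$ of $\tilde H$ to the bottom of the spectrum. This gives an operator $\hat H$, within $2\lambda^{26n}$ of $H$, that has $\phi$ as a ground state, with energy $E$. Define $\hat H'$ and $E'$ in the same way. For an operator $Q$, let
$$\langle Q\rangle_t=\begin{cases}\langle\phi'|e^{t(\hat H-E)}Q|\phi\rangle,&t\le0,\\ \langle\phi'|Q\,e^{-t(\hat H'-E')}|\phi\rangle,&t\ge0.\end{cases}$$
This function is continuous and bounded by $\|Q\|$. Its derivative is $\langle[\hat H,Q]\rangle_t$ for $t<0$ and $\langle[\hat H',Q]\rangle_t$ for $t>0$.

Choose a memory $j$ with $x_j\ne x'_j$. For $0\le a\le L$, let $\mu_a\le1$ be the supremum over $t$ of $\max(|\langle\gamma_{a+1}\rangle_t|,|\langle\gamma'_a\rangle_t|)$ in this memory. For $0<a<L$, Eq. (1) shows that $y_\pm=\langle\gamma_{a+1}\pm i\gamma'_a\rangle_t$ obeys
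$$|\dot y_\pm\pm2\lambda^{-1}y_\pm|\le4(\mu_{a-1}+\mu_{a+1})+8\lambda^{26n}.$$
A solution that is bounded on the whole line is at most $\lambda/2$ times the right-hand side. Hence $\mu_a\le2\lambda(\mu_{a-1}+\mu_{a+1})+\lambda^{26n}$, and the discrete maximum principle gives
$$\mu_a\le(4\lambda)^a\mu_0+(4\lambda)^{L-a}+2\lambda^{26n}.$$

The zero mode at field $\Gamma$ has $\langle\Psi\rangle_t=x_jS$ for $t\le0$. The one at field $\Gamma'$ has $\langle\Psi\rangle_t=-x_jS$ for $t\ge0$. Inserting the bounds on $\mu_a$ in the definition of $\Psi$ gives
$$\langle\gamma_1\rangle_t=\pm\,S/\mathcal N+O(\lambda^2\mu_0+\lambda^{26n}),$$
with opposite signs on the two half-lines, each with its own $\mathcal N\in[1/2,1]$. Both expressions hold at $t=0$, so $S=O(\lambda^2\mu_0+\lambda^{26n})$. The same bound then holds for $\mu_0$. Thus $\mu_0=O(\lambda^{26n})$, and (8) follows.

By (2), the energy of $\psi_\Gamma$ under $\tilde H$ is within $2\lambda^{39n}$ of the minimum. Every cluster has gap at least $1/2$. So $\psi_\Gamma$ has weight at most $2\lambda^{13n}$ outside the span of the ground states of good clusters. For fields as in (7), Eq. (8) gives
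$$\langle\psi_{\Gamma'}|\psi_\Gamma\rangle\le C\,2^n\lambda^{26n}+C\lambda^{13n/2}\le\lambda^{6n}.$$

Positivity turns this into a Hamming distance. Let $d=\lfloor n/\ln N\rfloor$, and let $M$ be the 0–1 matrix that connects configurations at distance at most $d$. Entrywise, $M\le(1+\sum_sX_s)^d$. The eigenvalue equation gives $(1+\sum_sX_s)\psi_\Gamma\le N^2\psi_\Gamma$, entrywise, for large $N$. Therefore
$$\langle\psi_{\Gamma'}|M|\psi_\Gamma\rangle\le e^{2n}\lambda^{6n}\le\lambda^{5n}.$$
The set $\{\sigma:\psi_\Gamma(\sigma)>(M\psi_{\Gamma'})(\sigma)\}$ thus carries weight at least $1-\lambda^{5n}$ in $\psi_\Gamma$, and likewise with the two fields exchanged. If $\sigma$ and $\sigma'$ in these two sets were within distance $d$, we would have $\psi_\Gamma(\sigma)>\psi_{\Gamma'}(\sigma')>\psi_\Gamma(\sigma)$. Since $n=\Theta(\sqrt N)$, Theorem 1 is proved. ∎

***The optimal exponent.—*** The comb spends $\Theta(n)$ spins on each digit. To prove Theorem 2 we store the digits in error-correcting codes, protected by a penalty $NV$ as in [2]. Constants may now depend on $\varepsilon$.

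By Gallager's theorem [13], for infinitely many $n$ there is a linear code in $\{\pm1\}^n$ with rate at least $1-\varepsilon/4$, distance $d=\Omega(n)$ and parity checks of bounded size. A *block* is a set of $n$ spins carrying these checks. Choose an integer $r$ with $r/(r+3)\ge1-\varepsilon/4$. The system consists of

- $r$ groups, each made of $r$ data blocks and one parity block;
- two sets of $r-1$ reference blocks;
- one additional spin $0$.

Number the information bits of the data blocks by $t=1,\dots,D$. Then $D\ge(1-\varepsilon/2)N$. Fix a rational $\omega\in(1/2,\,2^{-1+\varepsilon/4}]$.

We want $W$ to act as a perfect square. Correlations inside a block would spoil this, so we read each bit in several ways, as in a batch code [14]. Suppose bit $t$ is at position $j=j(t)$ of block $b$. Let $U_t$ be $Z_{bj}$ times the product of the $Z$'s at position $j$ in the first reference set. Define $U'_t$ in the same way with the second set. Let $U''_t$ be the product of the $Z$'s at position $j$ in the other $r$ blocks of the group of $b$. Put $O_{tt'}=U_tU'_{t'}$ if $t$ and $t'$ lie in different blocks, and $O_{tt'}=U_tU''_{t'}$ otherwise. Then define
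$$W=\sum_{t,t'}\omega^{t+t'}O_{tt'}-2Z_0\sum_t\omega^tU_t-20\sum_{j=1}^n\Big(\sum_{\text{groups }g}\ \prod_{b\in g}Z_{bj}+\sum_{\text{reference }b}Z_{bj}\Big).\tag{9}$$
Every monomial has at most $2r$ spins, and at most one in each block.

Consider first one block, with Hamiltonian $h=NV\,\#\{\text{violated checks}\}-\Gamma\sum_jX_j$. For complex $|\Gamma|\le V/4$ the field term has norm at most $NV/4$. The spectral projection $P$ of $h$ inside the circle of radius $NV/2$ is then analytic, with $\|P\|\le2$ and $\|hP\|\le NV$.

The Taylor coefficients of order $q$ of $P$, $hP$ and $PZ_jP$ only connect configurations at distance at most $q$. By the Schwarz lemma, their matrix elements at distance $d/3$ or more are at most $4NV(8/V)^{d/3}$ for $\Gamma\in[1,2]$. We take $V$ so large that this is below $2^{-30N}$.

Translation by a codeword commutes with $h$. So for codewords $x$, the numbers $\langle x|P|x\rangle$ and $\langle x|hP|x\rangle$ do not depend on $x$, and
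$$\langle x|PZ_jP|x\rangle=m_j(\Gamma)\,x_j\,\langle x|P|x\rangle .$$
Cauchy's estimates give $m_j=1+O(1/V)$ and $m_j'=O(1/V)$ on $[1,2]$, where also $|m_j|\le1$.

Orthonormalize the vectors $P|x\rangle$, and take tensor products over the blocks and with the ground state of spin $0$. This gives a basis $\phi_x$ of the low-energy space of $H^0=H-2^{-14N}W$, labelled by one codeword per block. The rest of the spectrum of $H^0$ is higher by at least $1$. Up to errors $2^{-21N}$ in norm:

- $H^0$ is constant on this space;
- $\phi_x$ is supported within distance $d/3$ of its label in every block;
- the compression of $W$ to this space is diagonal.

The diagonal entry $w(x)$ is obtained from (9) by the substitutions $Z_{bj}\to m_jx_{bj}$ and $Z_0\to\nu=(1+\Gamma^2)^{-1/2}$.

Call $x$ *consistent* if its reference blocks are all $+1$ and each parity block is the product of the data blocks of its group. The $D$ information bits of a consistent label are arbitrary, and for such labels
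$$w(x)=(\xi_x-\nu)^2+\text{const},\qquad \xi_x=\sum_ta_tx_t,\qquad a_t=\omega^t\,m_{j(t)}^{\,r}.$$
Call $x$ *good* if $w(x)\le\min w+4^{-N}$. The first two sums in (9) contribute at most $8$ in absolute value. For large $V$, an inconsistency costs at least $20$ in the last sum. Good labels are therefore consistent.

For large $V$ we have $a_{t+1}\ge a_t/2$ and $\nu\le2a_1$. Choosing the signs greedily then achieves $|\xi_x-\nu|\le a_D\le\omega^D$, so every good label has $|\xi_x-\nu|\le2\omega^D$. On $[1,2]$ we have $-\nu'>1/6$ and $\xi_x'=O(1/V)$, so $\xi_x-\nu$ has slope at least $1/8$. The fields at which a given label is good thus lie in an interval of length
$$32\,\omega^D<2^{-(1-\varepsilon)N}.$$

Use the best $\phi_x$ as a trial state for $H$. This shows first that $\psi_\Gamma$ has weight $O(N2^{-14N})$ outside the low-energy space, and then that
$$\sum_x|\langle\phi_x|\psi_\Gamma\rangle|^2\,[\,w(x)-\min w\,]=O(N^{3/2}2^{-7N}).$$
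Hence all but $2^{-3N}$ of the weight of $\psi_\Gamma$ lies within blockwise distance $d/3$ of a good label. The neighborhoods of different labels are at distance at least $d/3=\Omega(N)$. This proves the separation claimed in Theorem 2.

For the converse, let $\mathcal G$ be the Gram matrix of $R$ states with pairwise overlaps at most $2^{-N}$. Its rank is at most $2^N$, so
$$R^2=(\operatorname{Tr}\mathcal G)^2\le2^N\operatorname{Tr}\mathcal G^2\le2^N(R+R^24^{-N}).$$
This gives $R\le2^{N+1}$. ∎

***Gap and annealing time.—*** Let $\delta$ be the field resolution, $2^{-c\sqrt N}$ in Theorem 1 and $2^{-(1-\varepsilon)N}$ in Theorem 2. Given $\Gamma\in[1,2]$, choose $\Gamma'\in[1,2]$ at distance $\delta$. The state $\psi_{\Gamma'}$ is almost orthogonal to $\psi_\Gamma$, and its energy at field $\Gamma$ is within $2N\delta$ of the minimum. So the gap is at most $3N\delta$ at *every* $\Gamma\in[1,2]$. For the comb this holds even inside the sector that is symmetric under the global flip.

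Now let a state evolve under any time-dependent Hamiltonian of norm at most $B$. Suppose it keeps squared overlap at least $2/3$ with $\psi_\Gamma$ while $\Gamma$ moves continuously from $2$ to $1$. Across each interval of length $\delta$ it must turn through an angle at least $\pi/2-2\arccos\sqrt{2/3}-o(1)>1/4$. Its angular speed is at most $B$, so the total time is at least $\lfloor1/\delta\rfloor/(4B)$.

***Conclusions.—*** We have examined how far the sequence of crossings found in [2] can be extended with local cost functions, and shown the following.

*i)* Two-spin couplings with five fixed values, on a planar graph of maximum degree three, already give $2^{c\sqrt N}$ crossings.

*ii)* With penalties of order $N$ and exponentially small $k$-spin couplings, the ground state visits $2^{(1-\varepsilon)N}$ clusters at extensive distance. This exponent cannot be improved.

*iii)* The gap is small at every field in a fixed interval. It is exponentially small in $\sqrt N$ in the first case and in $N$ in the second.

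*iv)* No control Hamiltonian of polynomial norm can track these ground states in polynomial time, even with nonlocal counterdiabatic terms. In the second case, for $\varepsilon<1/2$, tracking is exponentially slower than Grover search.

Both families are designed rather than random. Their crossings occur inside a very narrow band of energies, and the bound in *iv)* concerns following the ground state, not minimizing $H_P$ by other means. For bounded degree and a fixed set of couplings, we leave open where the largest number of almost orthogonal ground states lies between $2^{c\sqrt N}$ and $2^{N+1}$.
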